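# The Exact Tradeoff Between Regret and Label Complexity in Online Active Learning of Linear Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online active learning model of Huang, Salgia and Zhao, in which every instance of a stream must be either queried or labeled without feedback. They left the tradeoff between regret and label complexity open. We determine it, including the leading constant, for homogeneous linear separators on the high-dimensional sphere with noise-free or randomly flipped labels. One explicit curve covers regret budgets from below a constant to nearly linear in the horizon $T$. In particular, bounded regret in dimension $d$ with noise-free labels takes $(c+o(1))\,d\ln(T/d)\sqrt{\ln(d\ln T)}$ queries, where $c\approx1.566$. Under Tsybakov noise with $\alpha<1$, bounded regret takes $\Theta\big(d^{\frac{\alpha}{2-\alpha}}T^{\frac{2-2\alpha}{2-\alpha}}\sqrt{\ln T}\big)$ queries. The lower bounds hold for all policies and are attained by margin-based ones. Disagreement-based policies pay $\sqrt d$ in place of the square root of the logarithm.

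## I. Introduction

A learner observes i.i.d. instances $X_1,\dots,X_T$. It may buy the label of the current instance. If it does not, it must supply a label itself and never learns whether that label was right. Its label complexity is the expected number of purchases. Its regret is the expected number of errors on self-labeled instances in excess of those of the Bayes classifier.

Huang, Salgia and Zhao [1] gave a disagreement-based algorithm, OLA, with regret at most $1/2$, and a lower bound matching its dependence on $T$ up to logarithms. They suggested that a strict constraint on errors favors the disagreement-based approach over the margin-based one. They also asked for the full tradeoff curve and for algorithms that reach any given point on it. We address these questions for their main example, homogeneous linear separators under the uniform distribution, when the dimension is large.

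### A. Previous Work on Active Learning

*Offline Active Learning.* Margin-based algorithms learn linear separators on the sphere to error $\epsilon$ from about $d\ln(1/\epsilon)$ labels [2]–[5]. Disagreement-based bounds carry an additional disagreement coefficient, here of order $\sqrt d$, and lower bounds in terms of that coefficient are known for the CAL algorithm [6]. Zhang and Chaudhuri [7] showed that allowing a small error outside the query region replaces the coefficient by a logarithm. These results do not give the least cost of keeping the total number of errors on a stream bounded.

Exact constants have come mainly from statistical physics. Opper and Haussler [8] computed the passive Bayes error by the replica method, whose formula was proved in [9] for sample sizes proportional to $d$. Seung, Opper and Sompolinsky [10] used the same method to relate the learning rate of query by committee to its information gain. Rigorous bounds through information gain appear in [11], [12].

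*Online Active Learning.* Rates for errors and queries are studied in [1], [13]–[15]. Closest in aim to this paper is the work of Cui, Mignacco and Mori [16] on noise-free Gaussian data in high dimension. They fix a gradient update, derive the myopically optimal query rule with its constants, and numerically optimize schedules within a family of margin rules. We know of no earlier lower bound with a sharp constant for this tradeoff that applies to all learners.

### B. Main Results

Let labels be flipped with probability $p<1/2$, let $R$ be the regret budget, and put $\Lambda=d\ln\frac{T}{d+R}$. Theorem 3 shows that the optimal label complexity is
$$(1+o(1))\,\Lambda\,\Psi_p(R/\Lambda)$$
for an explicit function $\Psi_p$. The limit is $d\to\infty$ with a subexponential horizon. Theorem 4 gives the exact order under Tsybakov noise, and Theorem 5 is a lower bound for disagreement-based policies.

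*Algorithm Design.* The algorithm maintains a spherical cap containing the target. It queries in a band whose half-width is $z$ times the radius of the cap. Varying $z$ traces out the whole curve.

*Analysis Techniques.* An adaptive policy can produce a complicated posterior. We show that a posterior supported in a cap either puts noticeable mass on a slightly smaller cap, or has nearly Gaussian random projections. In the first case, the algorithm finds the smaller cap cheaply, and in the lower bound a genie reveals it at negligible information cost. In the second case, the rates of queries, errors and information can all be computed.

The genie is related to the pinning technique [17]. The Gaussian approximation follows Sudakov [18] and Diaconis and Freedman [19], and our tail estimate is in the spirit of Klartag's super-Gaussian marginals [20].

*Performance Comparison.* The table compares label complexities at regret $1/2$. We write $\zeta=\alpha/(2-\alpha)$, so $1-\zeta=\frac{2-2\alpha}{2-\alpha}$, and substitute a disagreement coefficient of order $\sqrt d$ into the bound of [1].

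| Noise | Upper bound in [1] | Lower bound in [1] | This paper |
|---|---|---|---|
| Random flips | $O(d^2\ln^2T)$ | $\Omega(\ln T)$ | exact constant (Corollary 1) |
| $\alpha=1$ | $O(d^2\ln^2T)$ | $\Omega(\ln T)$ | $\Theta(d\sqrt{\ln d}\,\ln T)$ |
| $\alpha<1$ | $O(d^{1+1/\alpha}T^{1-\zeta}\ln^2T)$ | $\Omega(T^{1-\zeta})$ | $\Theta(d^{\zeta}T^{1-\zeta}\sqrt{\ln T})$ |

## II. Problem Formulation

### A. Instances and Hypotheses

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and $\sigma$ its uniform probability measure. The hypotheses are $h_w(x)=\operatorname{sgn}\langle w,x\rangle$ for $w\in\mathbb S$, and labels are $\pm1$.

We take $X_t\sim N(0,I_d)$. This is equivalent to $X_t\sim\sigma$: a policy can attach an independent $\chi_d$ length to an instance or discard its length, and both operations preserve the conditions below.

Write $\operatorname{err}(w)=\mathbb P(h_w(X)\ne Y)$ and $\rho(w,w')=\mathbb P(h_w(X)\ne h_{w'}(X))$. The latter is the angle between $w$ and $w'$ divided by $\pi$. The Bayes classifier is assumed to be $h^*=h_{w^*}$.

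### B. Noise Conditions

Under *random classification noise*, $Y$ is $h^*(X)$ flipped independently with probability $p\in[0,1/2)$. Under *Tsybakov noise* with parameters $\alpha\in(0,1]$ and $c_0$,
$$\rho(w,w^*)\le c_0\big(\operatorname{err}(w)-\operatorname{err}(w^*)\big)^\alpha\quad\text{for all }w. \tag{1}$$
The case $\alpha=1$ contains Massart noise.

### C. Learning Policies and Performance Measure

A policy may be randomized and knows $d$, $T$ and the noise parameters. On seeing $X_t$ it either queries ($q_t=1$) or predicts a label $\lambda_t$ ($q_t=0$). Its label complexity and regret are
$$Q=\mathbb E\sum_{t\le T}q_t,\qquad \mathbb E\sum_{t\le T}(1-q_t)\big(\mathbf 1[\lambda_t\ne Y_t]-\mathbf 1[h^*(X_t)\ne Y_t]\big).$$
A *mistake* is an unqueried round with $\lambda_t\neq h^*(X_t)$, and $M$ denotes the expected number of mistakes. The regret is at most $M$. Under random classification noise it equals $(1-2p)M$.

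For a given noise model, $Q^*(d,T,R)$ is the least worst-case label complexity among policies whose worst-case regret is at most $R$.

## III. The CAP Algorithm

Sections III and IV concern random classification noise.

### A. The Basic Structure

For $c\in\mathbb S$ and $r>0$, define the cap
$$B(c,r)=\Big\{\frac{c+rv}{|c+rv|}:\ v\perp c,\ |v|\le1\Big\}.$$
We call $r$ its radius and $v$ the *coordinate* of the corresponding point. A cap of angular radius $\vartheta\le\pi/2$ has measure at most $\frac12\sin^{d-1}\vartheta$, so $\sigma(B(c,r))\le r^{d-1}$.

The algorithm has a band parameter $z>0$ and an accuracy parameter $\beta\in(0,1/4]$. For a large constant $C_1=C_1(\beta,p)$, put
$$\kappa=\sqrt{1-\beta^2},\qquad \kappa_1=\frac{1+\kappa}2,\qquad n_0=\lceil C_1d\rceil,\qquad k=\lceil C_1\ln T\rceil.$$
One uniformly random rotation is applied to all instances in advance. Performance against any fixed target then equals average performance under the prior $w^*\sim\sigma$. Let $\mu_t$ be the posterior before round $t$.

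**Algorithm 1 (CAP).** Query the first $n_0$ instances. Let $c$ be the direction of $\sum_{t\le n_0}Y_tX_t$, and let $r=\beta$. In each later round:

1. If no test is in progress, launch one with probability $\beta r/k$. To do so, draw $w'\sim\mu_t$ and let $\hat v$ be the direction of its component orthogonal to $c$. Draw $\xi$ uniformly from $\{-1,0,1\}$. The candidate center $c'$ is the direction of $c+\xi\beta r\hat v$.
2. Query if $|\langle c,X_t\rangle|\le zr$ or if the test requests the label. Otherwise predict $h_c(X_t)$.
3. If a test ends in this round and accepts, set $(c,r)\leftarrow(c',\kappa_1r)$.

For $p=0$, a posterior draw is a normalized uniform sample from a convex body. We make no claim of computational efficiency for $p>0$.

### B. Threshold Design

A test lasts $\lceil k/r\rceil$ rounds. It requests the label whenever $|\langle c',X_t\rangle|\le r$, and counts the requested labels that differ from $h_{c'}(X_t)$. If $w^*$ makes angle $\vartheta$ with $c'$, a round is counted with probability
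$$P_r(\vartheta)=2\int_0^r\big[p+(1-2p)\bar\Phi(y\cot\vartheta)\big]\varphi(y)\,dy.$$
Here $\varphi$ and $\Phi=1-\bar\Phi$ are the standard normal density and distribution function. The test accepts if the fraction of its rounds that are counted is at most the average of $P_r(\arctan\kappa r)$ and $P_r(\arctan\kappa_1r)$.

## IV. Analysis of Regret and Label Complexity

We begin with three lemmas, proved in Appendix A. Let $\mu$ be an absolutely continuous probability measure on $B(c,r)$, and let $v,v'$ be the coordinates of two independent draws. Call $\mu$ *$\tau$-spread* if
$$\mathbb P\big(|v|\le\kappa\ \text{ or }\ |\langle v,v'/|v'|\rangle|\ge\beta\big)\le\tau.$$
In that case, with probability at least $1-2\tau$,
$$\kappa<|v|,|v'|\le1\quad\text{and}\quad|\langle v,v'\rangle|<\beta. \tag{2}$$

**Lemma 1.** Let $\hat v\perp c$ be a unit vector, and let $c_\xi$ be the direction of $c+\xi\beta r\hat v$. If the coordinate of $w\in B(c,r)$ satisfies $|v|\le\kappa$ or $|\langle v,\hat v\rangle|\ge\beta$, then $w\in B(c_\xi,\kappa r)$ for some $\xi\in\{-1,0,1\}$. Hence a measure that is not $\tau$-spread gives mass greater than $\tau/3$ to some cap of radius $\kappa r$.

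Write $\pi(x)=\mu\{w:h_w(x)=1\}$, $U=\langle c,X\rangle/r$ and $\bar r=\varphi(0)r$.

**Lemma 2.** There is a function $\varepsilon(\beta)$, independent of $d$ and tending to $0$ with $\beta$, with the following property. Let $r\le\beta$ and let $\mu$ be $2\beta$-spread. Suppose $f:[0,1]\to\mathbb R$ satisfies $f(0)=f(1)=0$ and $|f(x)-f(y)|\le K|x-y|^{1/2}$. Then, for all $z\in(0,\infty]$,
$$\Big|\mathbb E\big[f(\pi(X))\mathbf 1[|U|\le z]\big]-\bar r\int_{-z}^zf(\Phi(u))\,du\Big|\le K\varepsilon(\beta)\,\bar r.$$

Bounded regret depends on posterior probabilities that tend to zero, and these need a separate estimate.

**Lemma 3.** Fix $0<\delta'<\delta$ and put $s=\delta'\sqrt{2\ln N}$. Let $\nu$ be a probability measure on a Euclidean unit ball. Suppose two independent draws from $\nu$ are less than $\sqrt2\,\delta$ apart with probability at most $2N^{-3}$. Then a standard Gaussian vector $g$ satisfies
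$$\nu\{v:\langle v,g\rangle\ge s\}\ge\frac1{2N}\quad\text{and}\quad\nu\{v:\langle v,g\rangle\le-s\}\ge\frac1{2N}$$
with probability $1-o(1)$ as $N\to\infty$, uniformly in $\nu$ and the dimension.

Let $H$ be the binary entropy in nats. Suppose $h^*(X_t)=1$ has posterior probability $x$. The information gained by querying, and the least mistake probability when not querying, are respectively
$$i(x)=H(p+(1-2p)x)-H(p),\qquad m(x)=\min\{x,1-x\}.$$
Lemma 2 applies to $m$ with $K=1$. It applies to $i$ with $K=2$, because $|H(x)-H(y)|\le H(|x-y|)\le2|x-y|^{1/2}$. Define
$$J(z)=\int_{-z}^zi(\Phi(u))\,du,\qquad G(z)=2\int_z^\infty\bar\Phi(u)\,du=2\varphi(z)-2z\bar\Phi(z).$$

### A. Regret

Let $r_t$ be the radius used by CAP in round $t$, and put $W=\sum_{t>n_0}\mathbb E\bar r_t$. Theorems 1 and 2 assume $n_0<T\le e^{d/3}$ and are proved in Appendix B.

**Theorem 1.** With probability at least $1-2T^{-3}$, every cap used by CAP contains $w^*$. Moreover,
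$$M\le G(z)W+2T^{-2}.$$

### B. Label Complexity

**Theorem 2.** If $J(z)>2\varepsilon(\beta)$, then CAP satisfies
$$Q\le n_0+(2z+6\beta)W,\qquad W\le\frac{1+2\beta}{1-\beta}\cdot\frac{d\ln(eT/d)}{J(z)-2\varepsilon(\beta)}+O_{\beta,p}(\ln^2T).$$

### C. Exact Optimality

Define $\Psi_p:(0,\infty)\to(0,\infty)$ by
$$\boxed{\ \Psi_p\Big((1-2p)\frac{G(z)}{J(z)}\Big)=\frac{2z}{J(z)},\qquad z>0.\ }$$
The argument decreases continuously from $\infty$ to $0$, so $\Psi_p$ is well defined and continuous. Since $J(z)\sim2z\,i(1/2)$ as $z\to0$ and $\ln G(z)\sim-z^2/2$ as $z\to\infty$,
$$\lim_{\omega\to\infty}\Psi_p(\omega)=\frac1{\ln2-H(p)},\qquad \Psi_p(\omega)\sim\frac{2\sqrt{2\ln(1/\omega)}}{J(\infty)}\quad(\omega\to0). \tag{3}$$

**Theorem 3.** Fix $p\in[0,1/2)$. Put $\ell=\ln\frac T{d+R}$ and $\Lambda=d\ell$. Let $d\to\infty$ with $\ln T=o(d)$, $R\ge1/d$ and $\ell/\ln\ln d\to\infty$. Then
$$Q^*(d,T,R)=(1+o(1))\,\Lambda\,\Psi_p(R/\Lambda).$$

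The proof is in Appendix C. Taking $R=1/2$ gives the following.

**Corollary 1.** Under the same conditions,
$$Q^*(d,T,1/2)=\Big(\frac{2\sqrt2}{J(\infty)}+o(1)\Big)\,d\ln(T/d)\sqrt{\ln(d\ln T)}.$$

The lower bounds in both statements also apply to Massart noise with flip probabilities at most $p$, since that model contains random classification noise.

## V. Extensions and Discussions

In this section, fix $\alpha\in(0,1]$ and $c_0\ge4$. Let $d\to\infty$ with $T\ge d^2$ and $\ln T=o(d)$. With $\zeta=\alpha/(2-\alpha)$, put
$$\Gamma=\begin{cases}d\ln T,&\alpha=1,\\ d^{\zeta}T^{1-\zeta},&\alpha<1.\end{cases}$$
Implied constants depend only on $\alpha$ and $c_0$.

### A. Tsybakov Noise

**Theorem 4.** Under condition (1), $Q^*(d,T,1/2)=\Theta(\Gamma\sqrt{\ln\Gamma})$.

The proof is in Appendix D. The upper bound combines band sampling [3] with the use of inferred labels [21]. The lower bound shows that the factor $\sqrt{\ln\Gamma}$ cannot be removed.

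### B. The Cost of the Disagreement-based Approach

Call a policy *disagreement-based* if, before each round $t$, it forms a version space $\mathcal H_t\subseteq\mathbb S$ such that:

- it queries whenever two members of $\mathcal H_t$ disagree on $X_t$;
- $\mathbb P(w^*\in\mathcal H_t)\ge3/4$ for every distribution in the model.

OLA is of this form. The definition allows any epoch structure and any elimination thresholds.

**Theorem 5.** Under condition (1), every disagreement-based policy has worst-case label complexity $\Omega(\min\{T,\Gamma\sqrt d\})$. For $\alpha=1$ this holds already with noise-free labels.

The proof is in Appendix E. Under Massart noise, every such policy is therefore suboptimal by a factor $\Omega(\sqrt{d/\ln d})$, even when regret must be bounded.

## VI. Numerical Examples

Numerical integration gives the following points on the curve for $p=0$.

| $z$ | $\to0$ | $0.5$ | $1$ | $2$ | $3$ |
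|---|---|---|---|---|---|
| $R/\Lambda$ | $\infty$ | $0.593$ | $0.139$ | $0.0099$ | $0.00042$ |
| $Q^*/\Lambda$ | $1.443$ | $1.498$ | $1.666$ | $2.339$ | $3.334$ |

The first column corresponds to one full bit of information per label. About 15% more labels already bring the regret down to $0.139\Lambda$.

Here $J(\infty)\approx1.806$, so the constant in Corollary 1 is about $1.566$. As a consistency check, $G(0)/J(\infty)\approx0.442$ is the passive constant of Opper and Haussler [8].

## VII. Conclusion

For high-dimensional linear separators with random label noise, the tradeoff asked for in [1] is the curve $\Psi_p$, and band sampling attains every point on it. For general Massart and Tsybakov noise, we have determined the order at bounded regret but not the constant. Our results let the dimension grow. They do not address the $\log^2T$ conjecture of [1] for a fixed hypothesis space, and they do not conflict with the low-dimensional simulations reported there.

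## Appendix A: Proofs of Lemmas 1–3

Write $X=rUc+g$. The vector $g$ is standard Gaussian on $c^\perp$ and independent of $U$. The density of $U$ is $\bar re^{-r^2u^2/2}$. For a point $w$ with coordinate $v$,
$$h_w(X)=\operatorname{sgn}(U+\langle v,g\rangle). \tag{4}$$

**Proof of Lemma 1.** If $|v|\le\kappa$, take $\xi=0$. Otherwise assume by symmetry that $\langle v,\hat v\rangle\ge\beta$. Then $|v-\beta\hat v|^2\le|v|^2-\beta^2$.

Let $y=c+rv$, and let $D$ be its distance from the line through $c_1$. Then $D^2\le r^2(|v|^2-\beta^2)\le\kappa^2r^2$. Also $\langle y,c_1\rangle>0$ and $\langle y,c_1\rangle^2=|y|^2-D^2\ge1$. The angle between $y$ and $c_1$ thus has tangent at most $\kappa r$.

The last assertion follows by averaging over $\hat v=v'/|v'|$. ∎

**Proof of Lemma 2.** By (4), $\pi(X)=F_g(U)$, where $F_g(u)=\mathbb P_v(-\langle v,g\rangle<u)$.

When (2) holds, the covariance of $(\langle v,g\rangle,\langle v',g\rangle)$ is entrywise within $\beta$ of the identity. By Pinsker's inequality, this pair is then within $O(\beta)$ of a standard Gaussian pair in total variation. Since (2) fails with probability at most $4\beta$,
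$$\mathbb E_gF_g(u)=\Phi(u)+O(\beta),\qquad\mathbb E_gF_g(u)^2=\Phi(u)^2+O(\beta).$$
Hence $\mathbb E_g(F_g(u)-\Phi(u))^2=O(\beta)$, uniformly in $u$.

Since $|v|\le1$, we also have $\mathbb E_gm(F_g(u))\le\bar\Phi(|u|)$. Using $|f|\le K\sqrt m$ and Jensen's inequality,
$$|\mathbb E_gf(F_g(u))-f(\Phi(u))|\le K\min\{O(\beta^{1/4}),\,2\bar\Phi(|u|)^{1/2}\}.$$
The integral of the minimum over $\mathbb R$ tends to $0$ with $\beta$. Finally, replacing the density of $U$ by the constant $\bar r$ costs at most $K\bar r\beta^2\int u^2\bar\Phi(|u|)^{1/2}du$. ∎

**Proof of Lemma 3.** Draw $v_1,\dots,v_N$ independently from $\nu$. With probability at least $1-1/N$, all pairwise distances are at least $\sqrt2\,\delta$. On this event, the Sudakov–Fernique comparison with $N$ independent $N(0,\delta^2)$ variables gives
$$\mathbb E_g\max_j\langle v_j,g\rangle\ge(\delta-o(1))\sqrt{2\ln N}.$$
The maximum is 1-Lipschitz in $g$. By Gaussian concentration, it is below $s$ with probability $o(1)$.

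If $g$ violates the first claimed inequality, a union bound shows that the maximum is below $s$ with conditional probability at least $1/2$. Such $g$ therefore have probability $o(1)$. Replacing $g$ by $-g$ gives the second inequality. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The component of $YX$ along $w^*$ is sub-Gaussian with mean $2\varphi(0)(1-2p)$. Its orthogonal component is standard Gaussian. For large $C_1$, the initial cap therefore misses $w^*$ with probability at most $e^{-d}\le T^{-3}$.

The function $P_r$ is increasing and at most $r$. Its values at the two reference angles differ by
$$2(1-2p)\,r\int_0^1\big[\bar\Phi(u/\kappa_1)-\bar\Phi(u/\kappa)\big]\varphi(ru)\,du\ge c(\beta,p)\,r.$$
Condition on $w^*$ and on the past at the launch of a test. By Bernstein's inequality, except with probability $e^{-\Omega(k)}\le T^{-4}$, the test accepts if $w^*\in B(c',\kappa r)$ and rejects if $w^*\notin B(c',\kappa_1r)$. There are at most $T$ tests, which proves the first claim.

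If $w^*\in B(c,r)$, then by (4),
$$\mathbb P\big(|U|>z,\ h_c(X)\ne h^*(X)\big)\le\bar r\int_{|u|>z}\bar\Phi(|u|)\,du=\bar rG(z). \tag{5}$$
Summing over rounds proves the second claim. ∎

**Proof of Theorem 2.** Define the *weight* of a random set of rounds after $n_0$ as the expected sum of $r_t$ over it. Call a round *free* if no test is in progress at its start, and let $F$ be the weight of the free rounds.

The expected number of tests is $\beta F/k$, and $r_t$ sums to at most $2k$ over one test. Rounds belonging to tests thus have weight at most $2\beta F$. A test requests a label with probability at most $r_t$ per round, so tests request at most $2\beta F\le6\beta W$ labels in expectation. The band has probability at most $2z\bar r_t$. This proves the bound on $Q$, and it also gives $W\le(1+2\beta)\varphi(0)F$.

To bound $F$, let $B$ be the current cap and split the free rounds into three kinds.

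*1) Rounds with $\mu_t(B)<1-\beta$.* By Theorem 1 and Markov's inequality, a given round is of this kind with probability at most $2T^{-3}/\beta$. Their weight is $O(1)$.

*2) Other rounds in which $\mu_t(\cdot\mid B)$ is not $2\beta$-spread.* Given the past, $w^*$ and $w'$ are independent draws from $\mu_t$. By Lemma 1, a test launched in such a round has $w^*\in B(c',\kappa r)$ with probability at least $(1-\beta)^2\cdot2\beta/3\ge\beta/3$. It therefore accepts with probability at least $\beta/6$. For this count, we let a final unfinished test run to completion on fresh examples.

A test that ends within the horizon has $r\ge1/T$. Hence there are at most $2+\ln T/\ln(1/\kappa_1)$ acceptances. Tests are launched with probability $\beta r_t/k$, so the weight of these rounds is at most
$$\frac{6k}{\beta^2}\Big(2+\frac{\ln T}{\ln(1/\kappa_1)}\Big)=O(\ln^2T).$$

*3) The remaining free rounds.* The function $i$ is concave and nonnegative. Applying Lemma 2 to $\mu_t(\cdot\mid B)$ therefore shows that such a round has expected information gain at least
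$$(1-\beta)(J(z)-2\varepsilon(\beta))\,\bar r_t.$$
By the chain rule, data processing and Sauer's lemma, the total information gain is at most
$$I(w^*;Y_1,\dots,Y_T\mid X_1,\dots,X_T)\le d\ln(eT/d).$$

Adding the three contributions proves the bound on $W$. ∎

## Appendix C: Proof of Theorem 3

By passing to subsequences, we may assume $R/\Lambda\to\omega\in[0,\infty]$. Throughout, we first let $d\to\infty$ with $\beta$ fixed and then let $\beta\to0$.

### Upper bound

Suppose $\omega<\infty$. Then $R=O(d\ell)$, so $\ln(eT/d)\sim\ell$. Since $\ell\to\infty$ and $\ell=o(d)$, both $n_0$ and $\ln^2T=O(\ln^2d+\ell^2)$ are $o(\Lambda)$.

If $0<\omega<\infty$, choose any $z$ with $(1-2p)G(z)/J(z)<\omega$. For small $\beta$, Theorems 1 and 2 give regret at most $R$ and bound $\limsup Q/\Lambda$ by a number arbitrarily close to $2z/J(z)$. Now let $z$ decrease to the value giving equality.

If $\omega=0$, take $z=\sqrt{2\ln(\Lambda/R)}$. Then $G(z)\le2\varphi(z)/z^2=o(R/\Lambda)$, so the regret is $o(R)$. Theorem 2 gives the label complexity in (3).

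If $\omega=\infty$, fix a small $z$ and a large constant $K$. Run CAP with horizon $T'=\lceil KT\Lambda/R\rceil$, which is eventually at most $T$. Afterward, stop querying and predict with the center used in round $T'$.

We have $\ln(eT'/d)\sim\ell$, so eventually $W\le C\Lambda$ with $C$ independent of $K$. The first $T'$ rounds contribute $O(\Lambda)=o(R)$ mistakes. Radii never increase, so $\mathbb E\bar r_{T'}\le2W/T'$. By Theorem 1 and (5) with $z=0$, the later rounds contribute at most
$$T\Big(\frac{2W}{T'}+\frac2{T'^3}\Big)\le\frac{(2W+2)R}{K\Lambda}\le\frac R2$$
for large $K$. Theorem 2 again gives the constant $2z/J(z)$, and we let $z\to0$.

### Lower bound

Take any policy with regret at most $R$ and draw $w^*\sim\sigma$. Let $Q$ and $M\le R/(1-2p)$ now denote averages over this prior. By (3), the claimed bound is $O(\Lambda\sqrt{\ln d})$, so we may assume $Q\le\Lambda\ln d$.

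**Step 1: A genie keeps the posterior spread.** We enlarge the history with the policy's random seed and with the announcements of a genie. The policy ignores the announcements. Put $r_0=1/\ln d$ and $\tau=d^{-9}$.

Partition $\mathbb S$ into at most $(C/r_0)^d$ cells, each inside a cap of radius $r_0$. The genie first announces the cell of $w^*$, and the corresponding cap becomes the current cap $B(c,r)$.

Before each round, the genie repeats the following step for as long as $r>e^{-\ell}$ and some cap of radius $\kappa r$ has posterior mass above $\tau/3$. It chooses such a cap and announces whether $w^*$ lies in it. If so, that cap becomes the current cap. Once $r\le e^{-\ell}$, the experiment ends and the remaining rounds are discarded.

Posteriors are absolutely continuous, so the mass of a cap is continuous in its center. The choice can thus be made measurably from a countable dense set of centers. There are at most $1+\ell/\ln(1/\kappa)$ positive announcements, and each announcement is positive with conditional probability above $\tau/3$. The total number of announcements is therefore finite almost surely.

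The posterior is always supported in the current cap. By Lemma 1, it is $\tau$-spread at the start of every retained round. Let $r_t$ be the radius in round $t$, with $r_t=0$ for discarded rounds, and put $W=\sum_t\mathbb E\bar r_t$. Let $\pi_t$ be the posterior probability that $h^*(X_t)=1$.

All sums below are over retained rounds. We have
$$Q\ge\mathbb E\sum q_t,\qquad M\ge\mathbb E\sum(1-q_t)m(\pi_t). \tag{6}$$
The instance $X_t$ is independent of the enlarged past, so Lemma 2 applies in each round. Since $G(0)>3/4$, for small $\beta$ it gives
$$Q+M\ge\mathbb E\sum m(\pi_t)\ge W/2. \tag{7}$$

**Step 2: The labels carry information at least $(1-o(1))\Lambda$.** The final radius satisfies $r_{\rm end}\le r_T+e^{-\ell}$. By monotonicity and (7),
$$\mathbb Er_T=O(W/T)=O\big((\Lambda\ln d+R)/T\big)=O(e^{-\ell}\ell\ln d).$$
The final posterior is supported on a set of $\sigma$-measure at most $r_{\rm end}^{d-1}$. The mutual information between $w^*$ and the whole record is therefore at least
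$$(d-1)\,\mathbb E\ln\frac1{r_{\rm end}}\ge(d-1)\ln\frac1{\mathbb Er_{\rm end}}\ge(1-o(1))\Lambda.$$

Expand this information by the chain rule. The instances and the seed contribute nothing. The initial cell contributes at most $d\ln(C\ln d)=o(\Lambda)$.

An announcement about a cap of mass $x>\tau/3$ contributes $H(x)\le x\ln(3e/\tau)$. The expected sum of these masses equals the expected number of positive announcements. All announcements together thus contribute $O(\ell\ln d)=o(\Lambda)$.

The rest comes from the queried labels:
$$\mathbb E\sum q_t\,i(\pi_t)\ge(1-o(1))\Lambda. \tag{8}$$

**Step 3: The case $\omega=\infty$.** Since $i\le\ln2-H(p)$, the claim follows from (8) and (3).

**Step 4: The case $0<\omega<\infty$.** Choose $z$ with $(1-2p)G(z)/J(z)=\omega$, and put
$$b=\frac{J(z)-2z\,i(\Phi(z))}{2\varphi(z)},\qquad a=i(\Phi(z))+b\bar\Phi(z),\qquad f=(i+bm-a)_+-bm.$$
Both $i(\Phi(u))$ and $m(\Phi(u))$ are even and strictly decreasing in $|u|$. Hence $a,b>0$, and the positive part is nonzero at $\Phi(u)$ exactly when $|u|<z$. Using $2z\bar\Phi(z)+G(z)=2\varphi(z)$, we obtain
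$$\int_{\mathbb R}f(\Phi(u))\,du=J(z)-2az-bG(z)=0. \tag{9}$$

For $q\in\{0,1\}$ we have $qi\le aq+b(1-q)m+f$. Lemma 2 applies to $f$ with $K=2+2b$. Together with (6)–(9), this gives
$$(1-o(1))\Lambda\le aQ+bM+2K\varepsilon(\beta)(Q+M).$$
Now $M\le(1+o(1))\Lambda G(z)/J(z)$. Letting $\beta\to0$ and using (9) once more,
$$\liminf\frac Q\Lambda\ge\frac{1-bG(z)/J(z)}a=\frac{2z}{J(z)}.$$

**Step 5: The case $\omega=0$.** By (8) and Lemma 2 with $f=i$,
$$W\ge\frac{(1-o(1))\Lambda}{J(\infty)+2\varepsilon(\beta)}. \tag{10}$$
Let $N=\lceil\Lambda/R\rceil$. Then $N\to\infty$ and eventually $N\le d^3$, so $\tau\le N^{-3}$. Under (2),
$$|v-v'|^2\ge2(1-\beta^2-\beta)\ge2(1-\beta)^2.$$
Lemma 3 therefore applies to the posterior law of the coordinate, with $s=(1-2\beta)\sqrt{2\ln N}$.

By (4), for all $g$ outside a set of probability $o(1)$, we have $m(\pi_t)\ge1/(2N)$ whenever $|U|<s$. Since $r_0s\to0$, the event $m(\pi_t)\ge1/(2N)$ has conditional probability at least $(1-o(1))\,2s\bar r_t$. On that event, $q_t+2N(1-q_t)m(\pi_t)\ge1$. Thus (6) gives
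$$Q+2NM\ge(1-o(1))\,2sW.$$
Here $NM=O(\Lambda)=o(s\Lambda)$. Substituting (10) and letting $\beta\to0$ gives the expression in (3). ∎

## Appendix D: Proof of Theorem 4

### Upper bound

We use a standard localized chaining estimate, whose proof we include.

**Lemma 4.** Let $d\le n\le T$ and $\epsilon=d/n$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $(\mathbb S,\rho)$. Draw $n$ i.i.d. examples from a distribution satisfying (1). With probability at least $1-e^{-d}$, every $w\in\mathcal N$ whose error count is within $2d$ of the minimum over $\mathcal N$ satisfies $\rho(w,w^*)\le C\epsilon^\zeta$.

*Proof.* Let $Z_w$ be the empirical error rate of $w$ minus $\operatorname{err}(w)$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|Z_w-Z_{w'}|\le C\big(\sqrt{\rho(w,w')x/n}+x/n\big).$$

Fix $1\le j\le1+\log_2n$. Let level $0$ consist of the points of $\mathcal N$ within $2^j\epsilon$ of $w^*$. For $0<l<j$, let level $l$ be a maximal $2^l\epsilon$-separated subset of level $0$. Let level $j$ be $\{w^*\}$. By a volume bound, level $l$ has at most $(C2^{j-l})^d$ points.

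Link each point of level $l<j$ to a point of level $l+1$ within distance $2^{l+1}\epsilon$. Apply Bernstein's inequality to these links with $x=C'd(j-l+1)$. For large $C'$, the bounds hold for all $j$ and all links with probability at least $1-e^{-d}$. Along a chain they sum to at most
$$C\epsilon\sum_{l<j}\big(\sqrt{2^l(j-l+1)}+j-l+1\big)=O(2^{j/2}\epsilon).$$
Hence $|Z_w-Z_{w^*}|=O(\sqrt{\epsilon\rho(w,w^*)}+\epsilon)$ on $\mathcal N$.

Compare $w$ with the point of $\mathcal N$ nearest to $w^*$, whose excess error is at most $\epsilon$. By (1),
$$(\rho(w,w^*)/c_0)^{1/\alpha}=O\big(\sqrt{\epsilon\rho(w,w^*)}+\epsilon\big),$$
which proves the lemma. ∎

The policy uses epochs $j=0,1,\dots$ of length $n_j=2^jd$. Set $r_j=C_22^{-\zeta j}$ for a large constant $C_2$, and $z=2\sqrt{\ln\Gamma}$. If $r_j>1$, it queries everything in epoch $j$.

Otherwise, let $c_j$ minimize the error count over the net of Lemma 4 on the previous epoch, with predictions standing in for unqueried labels. The policy queries when $|\langle c_j,X_t\rangle|\le zr_j$ and otherwise predicts $h_{c_j}(X_t)$. Since $\sum_jn_j\min\{1,r_j\}=O(\Gamma)$, its label complexity is $O(z\Gamma)$.

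Consider an epoch with $w^*\in B(c_j,r_j)$, and condition on its past. Replace the labels outside the band by those of $h^*$. The resulting sample is i.i.d. and satisfies (1), because removing noise keeps $h^*$ Bayes optimal and can only increase excess errors.

By (5) and $G(z)\le\Gamma^{-2}$, the labels actually used differ from this sample in a binomial number of places, with mean at most $1$. That number exceeds $d$ with probability at most $1/d!$. Otherwise $c_{j+1}$ is within $2d$ errors of the minimum on the modified sample, and Lemma 4 gives $w^*\in B(c_{j+1},r_{j+1})$. For the first cap, Lemma 4 applies directly to a fully queried epoch.

All caps thus contain $w^*$ except with probability $O(e^{-d}\ln T)$. The regret is at most $O(\Gamma)G(z)+O(Te^{-d}\ln T)=o(1)$.

### Lower bound

For $\alpha=1$, use Corollary 1 with $p=0$. Suppose now that $\alpha<1$.

**The family.** Put $b=(1-\alpha)/\alpha$ and $\gamma(x)=\frac12\min\{1,|x_1|\}^b$. Let $\mathbb P_w$ be the distribution with $\mathbb E[Y\mid X=x]=\gamma(x)h_w(x)$.

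On any set of probability $y$, at least half the mass has $|x_1|\ge y/2$. Disagreeing with $h_w$ on that set thus costs excess error at least $\frac12(y/2)^{1/\alpha}$. So (1) holds with $c_0=4$.

Choose a set $V$ of $e^{\Omega(d)}$ unit vectors in $e_1^\perp$ with pairwise distances at least $1$. Let $v$ be uniform on $V$, and let $w^*=w_v$ be the direction of $e_1+rv$, where $r=(c_3d/T)^\zeta$. Then
$$\mathrm{KL}(\mathbb P_{w_v}\|\mathbb P_{e_1})\le C\int|y|^{2b}\,\bar\Phi(|y|/r)\,dy=O(r^{1+2b})=O(r^{1/\zeta}).$$
For small $c_3$, all $T$ labeled examples together carry information at most $\frac1{10}\ln|V|$ about $v$. By Fano's inequality for lists, any set $L\subseteq V$ determined by the history satisfies
$$\mathbb P\big(v\in L,\ |L|\le|V|^{1/2}\big)\le\frac{\frac1{10}\ln|V|+\ln2}{\frac12\ln|V|}\le\frac14. \tag{11}$$

**Uncertain instances.** Before round $t$, take $L$ to be the set of points with posterior mass above $|V|^{-1/2}$. By (11) and Markov's inequality, with probability at least $1/2$ its complement has posterior mass at least $1/2$. In that case the posterior conditioned on the complement has atoms of mass at most $2|V|^{-1/2}$.

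Let $N=\lceil Tr^{1+b}\rceil$. Since $Tr^{1+b}=T(c_3d/T)^{1/(2-\alpha)}$, we have $\ln N=\Theta(\ln T)=o(d)$. Lemma 3 therefore applies to the conditioned posterior, with $\delta=1/\sqrt2$ and $s=\frac12\sqrt{2\ln N}$. As $s\to\infty$ and $sr\to0$, the event
$$r\le|\langle e_1,X_t\rangle|<sr,\qquad m(\pi_t)\ge\frac1{4N}$$
has probability $\Omega(sr)$.

On this event, not querying has conditional regret at least $r^b/(8N)$. Conditional regret is nonnegative in every round, so
$$Q+8Nr^{-b}R=\Omega(Tsr).$$
For $R=1/2$ the second term is $O(Tr)$. Hence $Q=\Omega(Tr\sqrt{\ln T})=\Omega(\Gamma\sqrt{\ln\Gamma})$. ∎

## Appendix E: Proof of Theorem 5

**The case $\alpha=1$.** Take noise-free labels and $w^*\sim\sigma$. For $t\ge d$, the hyperplanes orthogonal to $X_1,\dots,X_{t-1}$ cut $\mathbb S$ into at most $K_t=2(et/(d-1))^{d-1}$ cells. Given these instances and the policy's seed, $\mathcal H_t$ depends only on the cell of $w^*$. Therefore
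$$\mathbb P\Big(w^*\in\mathcal H_t,\ \sigma(\mathcal H_t)\le\frac1{4K_t}\Big)\le\frac14.$$
With probability at least $1/2$, then, $\sigma(\mathcal H_t)>1/(4K_t)$. A cap of measure $1/(4K_t)$ has angular radius $\vartheta$ with $\sin\vartheta=\Omega(d/t)$.

The directions having positive inner product with some member of $\mathcal H_t$ form its open $\pi/2$-neighborhood. By the spherical isoperimetric inequality, this set has measure at least $\frac12+\frac12\sigma\{|x_1|<\sin\vartheta\}$. The same holds for negative inner products. The two sets thus intersect in measure at least
$$\sigma\{|x_1|<\sin\vartheta\}=\Omega(\min\{1,d^{3/2}/t\}).$$
Every instance in the intersection is queried. Summing over $d^{3/2}\le t\le T$ gives $\Omega(d^{3/2}\ln T)$.

**The case $\alpha<1$.** Use the family of Appendix D, and let $L=\{v:w_v\in\mathcal H_t\}$. By (11), $|L|>|V|^{1/2}$ with probability at least $1/2$.

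Apply Lemma 3 to the uniform measure on $L$, with $N=\lfloor|V|^{1/6}\rfloor$ and $s=\frac12\sqrt{2\ln N}=\Omega(\sqrt d)$. By (4), members of $\mathcal H_t$ disagree on $X_t$ with probability $\Omega(\min\{1,r\sqrt d\})$. Summing over $t$ completes the proof. ∎
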